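# Necessary and sufficient gains for multivariable generalized super-twisting control of a fixed-wing UAV with disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines exactly which scalar gains make the multivariable generalized super-twisting (MGST) algorithm reach its sliding manifold in finite time. The setting is the attitude loop of a fixed-wing unmanned aerial vehicle (UAV) studied by Zhang, Zhang and Dong. The input matrix is known, a state-dependent disturbance is bounded by $\delta_a$ times the norm of the proportional nonlinearity, and a time-dependent disturbance has derivative bounded by $\delta_d$. Let $k_1$ be the proportional gain and $k_2$ the amplitude of the discontinuous term. In every dimension $n\ge2$, constant positive gains give global finite-time convergence for all such disturbances if and only if
$$|k_2-w^2+\mathrm ik_1w|>\delta_d+\delta_aw\qquad\text{for all }w\ge0 .$$
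For $\delta_a=0$ this reads $k_2>\delta_d$ and $k_1>\sqrt{k_2+\delta_d}-\sqrt{k_2-\delta_d}$. Convergence persists when $k_1$ varies in time above an admissible value. For the algorithm with a linear growth term, a gain-adaptation law is then shown to give permanent exact sliding with bounded gains when $\delta_a$ and $\delta_d$ are unknown. If $k_2>\delta_d$ is fixed and $k_1$ starts between $\delta_a$ and the exact threshold, the worst-case final gain over a ball of initial states tends to that threshold as the adaptation rates tend to zero.

## 1. Introduction

Attitude control of a fixed-wing UAV involves three coupled channels and disturbances whose direction changes during flight. The super-twisting algorithm [2] suits this task, because it rejects Lipschitz disturbances exactly with a continuous control signal. Large gains increase chattering, so it matters how small the gains can be.

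For one channel, this question is well understood. Strict Lyapunov functions were given by Moreno and Osorio [3] and by Seeber and Horn [4], and they can now be generated and certified automatically [5]. A necessary and sufficient criterion for the standard scalar algorithm is due to Seeber and Horn [6]; see also Fomichev and Vysotskiy [7]. State-dependent disturbances were treated by Castillo, Fridman and Moreno [8].

The unit-vector multivariable algorithm was introduced by Nagesh and Edwards [9] and generalized by López-Caamal and Moreno [10]. Uncertain input matrices were covered by Moreno, Ríos, Ovalle and Fridman [11]. Conditions in the form of matrix inequalities were developed by Geromel, Hsu and Nunes [12], and were recently tightened by Nunes and Hsu [13]. Unknown disturbance bounds are usually handled by gain adaptation [14, 15, 16].

Zhang, Zhang and Dong [1] combined an adaptive MGST algorithm with an integral sliding manifold (ISM) and adaptive dynamic programming (ADP). Their Theorem 1 asserts that the attitude subsystem reaches the ISM in finite time under simultaneous state- and time-dependent disturbances. These works leave three issues open.

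- The multivariable gain conditions in [1, 9–13] are only sufficient. The exact scalar criteria use a majorizing trajectory in the phase plane, an argument that is unavailable in higher dimension.
- The proof of [1, Theorem 1] treats the Jacobian of the proportional term as a scalar and replaces each disturbance by its projection on the sliding variable. Transverse components are thereby omitted. They turn out to determine the stability boundary.
- The Lyapunov analysis in [1] starts from the premise that the adaptive integral gain is bounded and already dominates the disturbance. No estimate is given of how far the final proportional gain exceeds what is needed.

The contributions of this paper are as follows.

1. For the closed loop of [1], with scalar gains and a known input matrix, a necessary and sufficient condition on constant gains is obtained in every dimension $n\ge2$ (Theorem 1). It covers both disturbances, and both the standard and the generalized algorithm. Sufficiency holds for any measurable, locally bounded proportional gain that stays above an admissible value. To my knowledge, no exact multivariable condition was known, even without the state-dependent disturbance.
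2. For the generalized algorithm, permanent exact sliding with bounded gains is proved for unknown disturbance bounds (Theorem 2). The adaptation law needs no premise on the integral gain, no equivalent-control filter, and no bound on the third derivative of the unmatched disturbance.
3. With a fixed admissible integral gain, and an initial proportional gain between $\delta_a$ and the exact threshold, slow adaptation has vanishing worst-case overestimation on every ball of initial states (Theorem 3).

Section 2 states the model and two auxiliary results. Section 3 contains the theorems and their proofs. Section 4 compares gain thresholds, and Section 5 concludes.

## 2. Problem formulation

### 2.1. Fixed-wing UAV model

Following [1], the attitude and airspeed obey
$$\dot\Theta=R_\Theta\omega+\Delta d_u,\qquad I\dot\omega=-\omega\times I\omega+M+\Delta d_m,\tag{1}$$
$$\dot V=\frac{T_x\cos\alpha\cos\beta-D}{m}-g_v+\Delta_V .\tag{2}$$
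Here $\Theta,\omega\in\mathbb R^3$ are the attitude angles and angular rates, $R_\Theta$ is the kinematic matrix, and $I$ is the inertia matrix. The scalars $V,\alpha,\beta,D,m,g_v$ are the airspeed, angle of attack, sideslip angle, drag, mass and gravity term. The inputs are the moment $M$ and the thrust $T_x$, and the disturbances are $\Delta d_u$, $\Delta d_m$ and $\Delta_V$.

### 2.2. Control-oriented model

For smooth references $\Theta_d$ and $V_d$, put $e_\Theta=\Theta-\Theta_d$, $z_\Theta=\dot e_\Theta$ and $e_V=V-V_d$. Then
$$\dot z_\Theta=G+R_\Theta I^{-1}M-\ddot\Theta_d+\Delta_a+\Delta\dot d_u,\tag{3}$$
where $G=\dot R_\Theta\omega-R_\Theta I^{-1}(\omega\times I\omega)$ and $\Delta_a=R_\Theta I^{-1}\Delta d_m$.

Split the inputs as $M=M_s+M_a$ and $T_x=T_{xs}+T_{xa}$. The nominal inputs $M_a$ and $T_{xa}$ are locally bounded and may come from the ADP design of [1]. The sliding variables are
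$$\begin{aligned}
S&=z_\Theta-\int_0^t\big(R_\Theta I^{-1}M_a-\ddot\Theta_d\big)\,dt',\\
S_V&=e_V-\int_0^t\Big(\frac{T_{xa}\cos\alpha\cos\beta-D}{m}-g_v-\dot V_d\Big)dt'.
\end{aligned}\tag{4}$$
As in [1], these variables are available for feedback, and the pitch angle, $\alpha$ and $\beta$ avoid $\pm\pi/2$.

**Assumption 1.** The signal $\Delta\dot d_u$ is Lipschitz with constant $\delta_d\ge0$, and $\Delta_V$ is Lipschitz with constant $\delta_v\ge0$.

**Assumption 2.** For some $\delta_a\ge0$, $\|\Delta_a\|\le\delta_a\|\Phi_1(S)\|$, with $\Phi_1$ as in Notation 1.

Both are among the hypotheses of [1]. Its other disturbance bounds are not needed here.

*Control objective.* Find all constant gains for which the MGST law drives $S$ to zero in finite time under Assumptions 1 and 2, and obtain exact sliding in both subsystems when the bounds are unknown.

### 2.3. Preliminaries

**Notation 1.** Norms are Euclidean. Fix $\mu\ge0$ and let $\varphi(r)=\sqrt r+\mu r$. For $S\in\mathbb R^n\setminus\{0\}$ write $r=\|S\|$, $e=S/r$ and
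$$\Phi_1(S)=\varphi(r)e,\qquad \Phi_2(S)=\varphi(r)\varphi'(r)e=\big(\tfrac12+\tfrac32\mu\sqrt r+\mu^2r\big)e .$$
The choice in [1] is $\mu=1$, and $\mu=0$ is the standard algorithm. We abbreviate $\varphi=\varphi(r)$ and set
$$N=2\varphi\varphi'=(1+\mu\sqrt r)(1+2\mu\sqrt r)\ge1 .$$

Both control loops will take the form
$$\dot S=-k_1\Phi_1(S)+z+\Delta_a,\qquad \dot z=-2k_2\Phi_2(S)+d,\tag{5}$$
$$\|\Delta_a\|\le\delta_a\|\Phi_1(S)\|,\qquad\|d\|\le\delta_d,\tag{6}$$
with nonnegative, measurable, locally bounded gains.

**Definition 1.** A *solution* is a locally absolutely continuous pair $(S,z)$ that satisfies (5) almost everywhere for some measurable disturbances obeying (6). Here $\Phi_1(0)=0$, and $\Phi_2(0)$ may be any vector of norm at most $1/2$. A *crossing time* is a time at which $S=0$ and $z\neq0$.

This includes all Filippov solutions [17]. We have $\frac{d}{dt}\|S\|\le\delta_a\varphi+\|z\|$ and $\|\dot z\|\le k_2N+\delta_d$, so finite escape is impossible. Solutions are therefore considered on $[0,\infty)$.

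**Proposition 1.** *Along a solution, let $W:[t_0,\infty)\to[0,\infty)$ satisfy the following for some $c>0$.*

*(a) $W$ vanishes exactly when $(S,z)=0$, and is continuous at those times.*

*(b) On $\{S\ne0\}$, $W$ is locally absolutely continuous and $\dot W\le-c$ almost everywhere.*

*(c) At each crossing time $t_1$, $W$ is left-continuous and $\limsup_{t\downarrow t_1}W(t)\le W(t_1)$.*

*Then $W(t)\le\max\{W(t_0)-c(t-t_0),0\}$.*

**Proof.** Near a crossing time $t_1$, (5) gives
$$S(t)=(t-t_1)\big(z(t_1)+o(1)\big).\tag{7}$$
Crossing times are thus isolated zeros of $S$. By (b) and (c), $W(t)+ct$ is nonincreasing on every interval on which $(S,z)\ne0$. If $W(t)>0$, then $W$ has no zero in $[t_0,t]$, since after the last zero it would be positive and nonincreasing with initial limit $0$. The estimate follows. ∎

The next result is the scalar inequality behind the Lyapunov function. Fix $0<q\le b\le1$. For $\rho\ge0$ put $u=1-\rho$, $u_+=\max\{u,0\}$, $\ell=1-\frac52\rho$, and
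$$\begin{aligned}
g&=1+\tfrac b4u_+^3, & h&=g+\tfrac\rho2\,\tfrac{dg}{d\rho}=1+\tfrac b4u_+^2\ell,\\
H&=2\rho-\rho^2g=1-u^2-\tfrac b4\rho^2u_+^3, & J&=1+q(1-hH),\\
E&=1+4b\int_\rho^1\sigma J(\sigma)\,d\sigma, & B&=bH+\tfrac12(1-b)\rho,\\
\Psi(s)&=s-\frac{(1-b)\rho s^2}{2J}.
\end{aligned}\tag{8}$$

**Proposition 2.** *We have $0<h\le g\le5/4$ and $J\ge1$, and $\rho g\le1$ for $\rho\le1$. The function $E$ decreases strictly to $-\infty$ and has a unique zero $\bar\rho>1$. On $[0,\bar\rho]$ put $X=\sqrt E$. Then $B\ge1/4$ on $[1,\bar\rho]$, and throughout $[0,\bar\rho]$*
$$gX\le2(1+b),\tag{9}$$
$$X^2\Psi(s)+JB\ge(1+b)X\qquad\text{for }s\in\{g,h\}.\tag{10}$$

**Proof.** *Step 1: elementary bounds.* For $\rho\le1$ we have $5/8\le h\le g\le5/4$ and $\rho g\le\rho+u=1$. Hence $0\le H\le1-u^2$ and $B\ge0$. Since $h\le1+u^2$, we get $0\le hH\le1$, so $1\le J\le1+b$. For $\rho\ge1$ we have $g=h=1$ and $J=1+qu^2$.

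The claims on $E$ follow, with $\bar\rho^2\le1+1/(2b)$ and hence $\bar\rho\le1+1/(4b)$. On $[1,\bar\rho]$ this gives
$$B=\rho\big[b(2-\rho)+\tfrac12(1-b)\big]\ge\tfrac14 .$$
Also $X^2\le1+2b(1+b)\le2(1+b)^2$, which proves (9).

*Step 2: reduction of (10).* Let $\psi(s)=s-\frac12(1-b)\rho s^2$. Since $J\ge1$ and $B\ge0$, it suffices to show that $\Gamma(s)=X^2\psi(s)+B-(1+b)X$ is nonnegative. Expanding,
$$\Gamma(s)=\tfrac{1+b}2(X-1)^2+\tfrac{1-b}2u(X^2-1)-bu^2-\tfrac{b^2}4\rho^2u_+^3+X^2\big(\psi(s)-\psi(1)\big).\tag{11}$$
At $\rho=1$ we have $s=1$ and $\Gamma=0$. For $\rho\neq1$, the bound $J\ge1$ gives
$$X^2-1=2buZ\qquad\text{with }Z\ge1+\rho .$$
If $\rho>1$, then $s=1$, $X\le1$ and $Z\ge2$, so $|X-1|\ge2b|u|$. Thus
$$\Gamma\ge bu^2\big[2b(1+b)+2(1-b)-1\big]=bu^2(1+2b^2)\ge0 .$$

*Step 3: the range $\rho<1$.* Because $\rho g\le1$, $\psi$ is nondecreasing on $[0,g]$. So only $s=h$ has to be checked. We have
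$$\psi(h)-\psi(1)=\tfrac b4u^2\ell\,\theta,\qquad\theta=1-\tfrac12(1-b)\rho(1+h)\in[0,1].$$
By (11), $Q=\Gamma(h)/(bu^2)$ equals
$$Q=\frac{2b(1+b)Z^2}{(X+1)^2}+(1-b)Z-1-\frac b4\rho^2u+\frac{\ell\theta}4(1+2buZ).$$
Use $(X+1)^2\le4(1+buZ)$ and the monotonicity of $Z/(1+buZ)$. The first term of $Q$ is then at least
$$Z\,\frac{b(1+b)(1+\rho)}{2(1+b-b\rho^2)}\ \ge\ Z\,\frac b2(1+\rho)\Big(1+\frac{b\rho^2}2\Big)\ \ge\ Z\Big[\frac b2(1+\rho)+\frac{b^2\rho^2}4\Big].$$
After this substitution, the coefficient of $Z$ is
$$1-b+\tfrac b2(1+\rho+u\ell\theta)+\tfrac14b^2\rho^2,$$
which is positive because $u\ell\ge-9/40$. We may therefore replace $Z$ by $1+\rho$:
$$Q\ge(1-b)\rho-b+\frac b2(1+\rho)^2+\frac{b^2}4\rho^2(1+\rho)-\frac b4\rho^2u+\frac{\ell\theta}4\big[1+2b(1-\rho^2)\big].$$

Now replace $\theta$ by $1$. If $\ell\le0$, this does not increase the right side. If $\ell>0$, it increases the right side by at most $\frac34\cdot\frac98(1-b)\rho\ell\le(1-b)/10$, since $\rho\ell\le1/10$. Finally use
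$$b^2\ge b-(1-b),\qquad 1+2b(1-\rho^2)=(1-b)+b(3-2\rho^2).$$
Collecting terms gives
$$Q\ge(1-b)\Big[\frac3{20}+\frac{3\rho}8-\frac{\rho^2(1+\rho)}4\Big]+\frac b4\Big[1-\frac72\rho+7\rho^3\Big].$$
The first bracket is at least $\frac3{20}-\frac\rho8>0$. The second has its minimum at $\rho=1/\sqrt6$, where it equals $1-7/\sqrt{54}>0$. ∎

## 3. Main Results

The exact gain condition is established first. It is then used to assess gain adaptation.

### 3.1. Sliding mode control design

#### 3.1.1. ISM-based MGST control for attitude subsystem

The control law is that of [1], whose gain $k_{20}L$ is written $2k_2$ here:
$$M_s=IR_\Theta^{-1}\big(-k_1\Phi_1(S)+z_1-G\big),\qquad\dot z_1=-2k_2\Phi_2(S).\tag{12}$$
By (3) and (4), the closed loop is (5)–(6) with $n=3$, $z=z_1+\Delta\dot d_u$ and $d=\Delta\ddot d_u$.

For constants $k,k_2>0$, consider the condition
$$\sqrt{(k_2-w^2)^2+k^2w^2}>\delta_d+\delta_aw\qquad\text{for all }w\ge0.\tag{13}$$
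Squaring shows that (13) is equivalent to $k_2>\delta_d$ and $k>k_c$, where
$$k_c^2=\delta_a^2+2k_2+\max_{w>0}\Big\{\frac{2\delta_a\delta_d}{w}-\frac{k_2^2-\delta_d^2}{w^2}-w^2\Big\}.\tag{14}$$
In particular, $k_c=\delta_a$ if $\delta_d=0$, and
$$k_c=\sqrt{k_2+\delta_d}-\sqrt{k_2-\delta_d}\qquad\text{if }\delta_a=0.\tag{15}$$

**Theorem 1.** *Consider (5)–(6) with $\mu\ge0$ and constant $k_2>0$, and let $k>0$.*

*(i) Suppose that (13) holds and $n\ge1$. There is a constant $C$, depending only on $k,k_2,\delta_a,\delta_d$, with the following property. For every measurable, locally bounded gain $k_1(t)\ge k$ and every solution, the function $Y=\|\Phi_1(S)\|+\|z\|$ satisfies*
$$Y(t)\le CY(0)\quad\text{for }t\ge0,\qquad Y(t)=0\quad\text{for }t\ge CY(0).$$

*(ii) Suppose that (13) fails, $n\ge2$ and $k_1\equiv k$. Then there are solutions starting arbitrarily close to the origin with $S(t)\ne0$ for all $t\ge0$.*

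*Hence, with constant positive gains, the attitude loop reaches the ISM in finite time for all initial states and all disturbances in Assumptions 1 and 2 if and only if $k_2>\delta_d$ and $k_1>k_c$.*

The proof defines a Lyapunov function implicitly through one level set, a general device used for example in [18]. Taking $\Phi_1$ as the basis of the coordinates follows [3, 10]. The level set is designed to contain the critical circular motion of the standard algorithm, which is why no margin is lost.

**Proof.** Multiply time by $\sqrt{k_2}$ and divide $z$ by $\sqrt{k_2}$. This divides $k_1,k,\delta_a$ by $\sqrt{k_2}$, divides $\delta_d$ by $k_2$, and preserves (13). We may thus take $k_2=1$.

*Step 1: critical parameters.* Assume $k>\delta_a$. In case (i) this follows from (13) at $w=1$. The function
$$f(w)=\sqrt{(1-w^2)^2+k^2w^2}-\delta_aw$$
is positive on $[0,\infty)$ and tends to infinity. Let $\delta_*>0$ be its minimum, so that (13) means $\delta_d<\delta_*$. For the rest of this proof, $w$ denotes a minimizer. Define
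$$\gamma=\frac{1-w^2}{k},\qquad P=\sqrt{\gamma^2+w^2},\qquad\nu=\frac{k-2\gamma}{P},\qquad R=P+\nu\gamma .$$

We have $f'(w)=\nu w-\delta_a$. If $w>0$, then $\delta_a=\nu w$ and $\nu\ge0$. If $w=0$, then $f'(0)\ge0$ forces $\delta_a=0$, and minimality at $0$ of $f(\sigma)^2=1+(k^2-2)\sigma^2+\sigma^4$ forces $\nu=k^2-2\ge0$. In both cases $\delta_*=kP-\nu w^2$, and substitution gives
$$k=2\gamma+\nu P,\qquad\delta_a=\nu w,\qquad PR=1-\gamma^2,\qquad\delta_*=\gamma(P+R).\tag{16}$$
Since $P(P+R)=1+w^2$ and $\delta_*>0$, we get $0<\gamma\le P\le R$.

Use the functions (8) with $b=P/R$ and $q=\gamma^2/(PR)$. Then $0<q\le b\le1$ and
$$\nu\gamma=(1-b)R,\qquad PRJ=1-\gamma^2hH,\qquad\delta_*=\gamma R(1+b).\tag{17}$$

*Step 2: the Lyapunov function.* For $(x,z)\in\mathbb R^{2n}$ let
$$\rho=\|x\|^{1/2},\qquad y=z-\gamma g(\rho)x,\qquad F(x,z)=\tfrac12\|y\|^2-\tfrac12R^2E(\rho).$$
For $x\ne0$ write $e=x/\|x\|$ and $y=y_1e+y_2$, with $y_1\in\mathbb R$ and $y_2\perp e$. The Jacobian of $x\mapsto g(\rho)x$ acts as $h$ along $e$ and as $g$ on $e^\perp$. Therefore
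$$\nabla_zF=y,\qquad\nabla_xF=Ae-\gamma gy_2,\qquad A=PRJ-\gamma hy_1.\tag{18}$$

The set $\{F=0\}$ is compact, and on it $\rho\le\bar\rho$ and $\|y\|=RX$. Consider
$$\Xi=2x^T\nabla_xF+z^T\nabla_zF=\|y\|^2+2PRJ\rho^2-\gamma\rho^2(2h-g)y_1,$$
which extends continuously to $x=0$. Note that $|2h-g|\le g$. On $\{F=0\}$, the modulus of the last term is at most $\gamma\rho\|y\|\le\frac12(\|y\|^2+PR\rho^2)$ if $\rho\le1$, and at most $PR\rho^2$ if $\rho\ge1$. Hence
$$\Xi\ge\tfrac12\|y\|^2+PR\rho^2>0\qquad\text{on }\{F=0\}.$$

For $(x,z)\ne0$, the function $\sigma\mapsto F(\sigma^2x,\sigma z)$ is negative at $0$, tends to $+\infty$, and has derivative $\Xi/\sigma>0$ at each zero. So there is a unique $V_0(x,z)>0$ with
$$F(x/V_0^2,\ z/V_0)=0 .$$
Set $V_0(0,0)=0$. Then $V_0$ is continuous, and it is $C^1$ on $\{x\neq0\}$ by the implicit function theorem. By homogeneity, it is bounded above and below by positive multiples of $\|x\|^{1/2}+\|z\|$.

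To handle all gains $k_1(t)\ge k$ at once, define
$$W(x,z)=\min_{\lambda\ge1}V_0(\lambda x,z).\tag{19}$$
The function $W$ obeys the same two-sided bounds. It is locally Lipschitz on $\{x\ne0\}$, where the minimum is locally taken over a compact range of $\lambda$.

Along a solution, put $x=\varphi^2e$, with $x=0$ when $S=0$, and write $W(t)=W(x(t),z(t))$. Then $W(t)$ is comparable to $Y(t)$. For $S\ne0$,
$$\dot x=N\big[ee^T+\varsigma(I_n-ee^T)\big]\dot S,\qquad\dot z=-Ne+d,\qquad\varsigma=\frac{1+\mu\sqrt r}{1+2\mu\sqrt r}\in(\tfrac12,1].\tag{20}$$

*Step 3: decrease of $W$.* Assume (13). Take a time at which $S\ne0$, (5) holds and $W(t)$ is differentiable. Fix a minimizer $\lambda$ in (19). The function $V_0(\lambda x(\cdot),z(\cdot))$ touches $W(\cdot)$ from above, so the two have the same derivative at that time.

In this step, the quantities $\rho,y,A,\Xi$ and the functions (8) are evaluated at the point $(\lambda x/W^2,z/W)$ of $\{F=0\}$. In particular, $\rho=\sqrt\lambda\,\varphi/W$. Since $\partial_\lambda V_0(\lambda x,z)$ has the sign of $A$, minimality gives
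$$A\ge0,\qquad(\lambda-1)A=0.\tag{21}$$

Implicit differentiation gives $\Xi\dot W=\lambda\nabla_xF^T\dot x/W+y^T\dot z$. Put $\bar\Delta=\sqrt\lambda\,\Delta_a/W$, so that $\|\bar\Delta\|\le\nu w\rho$. By (18), (20) and (21),
$$\frac{\Xi\dot W}{N}=A(y_1+\gamma g\rho^2-k_1\rho)-\lambda\varsigma\gamma g\|y_2\|^2+\big(Ae-\sqrt\lambda\,\varsigma\gamma gy_2\big)^T\bar\Delta-y_1+\frac{y^Td}{N}.\tag{22}$$
As $A\ge0$ and $k_1\ge2\gamma+\nu P$, the first term is at most $A(y_1-\gamma H)-\nu\rho PA$. By Young's inequality and $\varsigma^2\le\varsigma$, the term containing $\bar\Delta$ is at most
$$\frac{\nu\rho}2\Big[w^2RJ+\frac{A^2+\lambda\varsigma\gamma^2g^2\|y_2\|^2}{RJ}\Big].$$
From (17), (18) and $P^2-w^2=\gamma^2$ we obtain two identities:
$$A(y_1-\gamma H)-y_1=-\gamma\big(hy_1^2+R^2JbH\big),$$
$$\frac{\nu\rho}2\Big[w^2RJ+\frac{A^2}{RJ}-2PA\Big]=\gamma\,\frac{(1-b)\rho}2\Big[\frac{h^2y_1^2}{J}-R^2J\Big].$$
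Inserting these into (22) yields
$$\frac{\Xi\dot W}{N}\le-\gamma\big[\Psi(h)y_1^2+\lambda\varsigma\Psi(g)\|y_2\|^2+R^2JB\big]+\frac{\delta_d\|y\|}{N}.$$

If $\rho>1$, then $X<1$ and $A\ge PR-\gamma RX>0$, so $\lambda=1$. If $\rho\le1$, then $\Psi(g)\ge g/2>0$. In either case
$$\lambda\varsigma\Psi(g)\ge\varsigma\Psi(g)\ge\Psi(g)-(1-\varsigma)g .$$
Consequently
$$\frac{\Xi\dot W}{N}\le-\gamma\big[\Psi(h)y_1^2+\Psi(g)\|y_2\|^2+R^2JB\big]+(1-\varsigma)\gamma g\|y\|^2+\frac{\delta_d\|y\|}{N}.\tag{23}$$
Recall that $\|y\|=RX$. By (10) and (17), the first term is at most $-\delta_*\|y\|$. By (9), the second is at most $2(1-\varsigma)\delta_*\|y\|$. Since $N(2\varsigma-1)=1+\mu\sqrt r\ge1$,
$$\Xi\dot W\le-(\delta_*-\delta_d)\|y\|.\tag{24}$$

It remains to treat small $y$. If $\|y\|<R$, then $\rho>1$ and $JB\ge1/4$. The right side of (23) is then at most $-\gamma R^2/4+C'\|y\|$ for a constant $C'$. As $N\ge1$, this gives $\Xi\dot W\le-\gamma R^2/8$ whenever $\|y\|$ is below a fixed positive number. Since $\Xi$ is bounded on $\{F=0\}$, this estimate and (24) give
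$$\dot W\le-c<0\qquad\text{almost everywhere on }\{S\ne0\}.$$
All constants used are independent of $n$, $\mu$ and $k_1(\cdot)$.

*Step 4: crossing times.* Just before a crossing time, $S^Tz<0$ by (7). Then $y_1<0$, and hence $A>0$, at the normalized point belonging to every $\lambda\ge1$. So $W=V_0$ there. We also have $W=V_0$ at the crossing time, and $W\le V_0$ afterwards. Continuity of $V_0$ gives hypothesis (c) of Proposition 1, and the two-sided bounds give (a). That proposition proves (i).

*Step 5: necessity.* Identify a plane in $\mathbb R^n$ with $\mathbb C$. If $k\le\delta_a$, take $\Delta_a=k\Phi_1(S)$ and $d=0$. For any $r>0$, the pair $S=r\exp(\mathrm i\Omega t)$, $z=\dot S$ with $\Omega^2=N/r$ is a solution.

If $k>\delta_a$, failure of (13) means $\delta_d\ge\delta_*$. With the parameters of Step 1, put
$$\xi=\frac{\gamma+\mathrm iw}{P},\qquad\tilde k=k+\mathrm i\delta_a\xi .$$
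Then $|\xi|=1$ and $1-w^2+\mathrm iw\tilde k=\delta_*\xi$. For $\Lambda>0$ and $s(0)>0$ define
$$S=s^2\exp(\mathrm i\vartheta),\qquad\dot s=-\Lambda s,\qquad\dot\vartheta=w/s,$$
and set
$$\Delta_a=-\mathrm i\delta_a\xi\,\Phi_1(S),\qquad z=\dot S+\tilde k\Phi_1(S),\qquad d=\dot z+2\Phi_2(S).$$
Equations (5) hold, and $\Delta_a$ obeys (6). Direct differentiation gives
$$z\exp(-\mathrm i\vartheta)=(\tilde k+\mathrm iw)s+(\mu\tilde k-2\Lambda)s^2,$$
$$d\exp(-\mathrm i\vartheta)=\delta_*\xi+s\big[3\mu+\mathrm i\mu w\tilde k-\Lambda(\tilde k+3\mathrm iw)\big]+O(s^2).$$
Now $\operatorname{Re}\big(\bar\xi(\tilde k+3\mathrm iw)\big)=(k\gamma+3w^2)/P>0$. Fix $\Lambda$ so large that the coefficient of $s$ has a negative component along $\xi$. Then $|d|\le\delta_*\le\delta_d$ for all sufficiently small $s$. Every small $s(0)$ therefore gives a solution, and $S$ never vanishes. ∎

**Remark 1.** Dropping $-w^2$ in (14) gives
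$$k_c^2\le2k_2+\frac{\delta_a^2k_2^2}{k_2^2-\delta_d^2}.\tag{25}$$
If $\delta_a\delta_d>0$, the choice $w=(k_2^2-\delta_d^2)/(\delta_a\delta_d)$ shows that the gap in (25) tends to zero as $k_2\downarrow\delta_d$. In that limit,
$$k_c\sim\delta_a\sqrt{\frac{\delta_d}{2(k_2-\delta_d)}} .$$

Strictly below the threshold, time variation of $k_1$ at a bounded rate does not help.

**Proposition 3.** *Let $n\ge2$, let $k_2>\delta_d>0$ be constant, and let $0<k<k_c$ and $\bar\kappa\ge0$. There are $w,s_0>0$ with the following property. For every $s\in(0,s_0]$ and every $\bar\kappa$-Lipschitz gain $k_1(t)\in[0,k]$, system (5)–(6) has a solution with $S=s^2\exp(\mathrm iwt/s)$ and $z=O(s)$.*

**Proof.** By (14), there are $w>0$ and $\theta<1$ with $|k_2-w^2+\mathrm ikw|=\theta(\delta_d+\delta_aw)$. Put
$$v(t)=\frac{k_2-w^2+\mathrm ik_1(t)w}{\delta_d+\delta_aw},$$
so that $|v|\le\theta$. Take $\Delta_a=-\mathrm i\delta_av\,\Phi_1(S)$, and define $z$ and $d$ by (5). Then
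$$z=\big[\mathrm iws+(k_1+\mathrm i\delta_av)(s+\mu s^2)\big]\exp(\mathrm iwt/s),\qquad d=\big[\delta_dv+O(s)\big]\exp(\mathrm iwt/s).$$
The remainder is uniform in $t$ and in the gain, so $|d|\le\delta_d$ for small $s$. ∎

For constant $k_1$, this $d$ is a pure sinusoid, so $\Delta d_u$ can be chosen bounded together with all its derivatives. The additional smoothness assumptions of [1], whose bounds are unknown, therefore do not lower $k_c$.

#### 3.1.2. ISM-based control for airspeed subsystem

For the airspeed, take
$$T_{xs}=\frac m{\cos\alpha\cos\beta}\big(-k_1\Phi_1(S_V)+z_v\big),\qquad\dot z_v=-2k_2\Phi_2(S_V),\tag{26}$$
with its own pair of gains. The closed loop is (5)–(6) with $n=1$, $z=z_v+\Delta_V$, $\delta_d=\delta_v$ and $\delta_a=0$. The following statement also allows a state-dependent disturbance.

**Corollary 1.** *Let $n=1$ and let $k_2>\delta_d$ be constant. The conclusion of Theorem 1(i) holds whenever*
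$$k>\delta_a+\sqrt{k_2+\delta_d}-\sqrt{k_2-\delta_d}.\tag{27}$$

**Proof.** In one dimension, $\Delta_a=a(t)\Phi_1(S)$ with $a$ measurable and $|a|\le\delta_a$. Apply Theorem 1(i) and (15) to the gain $k_1(t)-a(t)\ge k-\delta_a$. ∎

**Remark 2.** Condition (27) is only claimed to be sufficient. Its right side stays bounded as $k_2\downarrow\delta_d$, whereas $k_c$ diverges if $\delta_a\delta_d>0$. Thus gains that are safe for a single channel can be too small, by an arbitrarily large factor, for the unit-vector algorithm in two or more channels.

### 3.2. Gain-adaptation design

Suppose now that the disturbance bounds are unknown. Fix $\tau>0$ and let $\chi=1$ on $[0,\tau)$. On $[j\tau,(j+1)\tau)$ with $j\ge1$, let $\chi=0$ if $S$ vanishes identically on $[(j-1)\tau,j\tau]$, and $\chi=1$ otherwise. With positive rates and positive initial values, set
$$\dot k_1=\kappa_1\|S\|+\kappa_0\chi,\tag{28}$$
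$$\dot k_2=\kappa_2\chi.\tag{29}$$

Increasing the gains until sliding occurs is a classical idea [14]. Law (28) is the law of [1], with the indicator of $S\ne0$ replaced by the sampled flag $\chi$. Each sampling interval in which sliding is lost then costs a fixed increase of the gain.

**Theorem 2.** *Consider (5)–(6) with $n\ge1$, $\mu>0$ and arbitrary finite $\delta_a,\delta_d$. Let $k_1$ obey (28). Suppose that either*

*(a) $k_2$ obeys (29), or*

*(b) $k_2$ is any bounded, nonnegative, measurable signal with $k_2(t)\ge\|d(t)\|+\varepsilon$ for some $\varepsilon>0$ and all large $t$.*

*Then, along every solution, the gains are bounded and $(S,z)$ is identically zero after a finite time.*

**Proof.** If $\int_0^\infty\chi\,dt<\infty$, then $\chi$ is eventually zero. Hence $S$, and with it $z$, is eventually zero, and the adaptation stops. We suppose that the integral diverges and derive a contradiction. Constants in this proof may depend on the solution.

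We have $k_1\to\infty$, and in case (a) also $k_2\to\infty$. In both cases $k_2\le Ck_1$. Moreover, there are $\varepsilon>0$ and $\theta\in(0,1)$ such that $k_2\ge\varepsilon$ and $\|d\|\le\theta k_2$ for large $t$.

*Step 1: growth of $k_1$.* Crossing times are countable, so $\dot z=0$ almost everywhere on $\{S=0\}$. Elsewhere, $\|\dot z\|\le Ck_1(1+\|S\|)$. Since $S(t)\ne0$ implies $\chi(t+\tau)=1$, law (28) gives
$$\int_0^t\mathbf 1_{\{S\ne0\}}\,dt'\le\tau+\frac{k_1(t)}{\kappa_0},\qquad\int_0^t\|S\|\,dt'\le\frac{k_1(t)}{\kappa_1}.$$
Hence $\|z\|\le Ck_1^2$. Once $k_1\ge2\delta_a$,
$$\frac d{dt}\|S\|\le-\frac\mu2k_1\|S\|+Ck_1^2 .$$
As $k_1$ is nondecreasing, it follows that $\|S\|\le Ck_1$. Therefore $\dot k_1\le C_1k_1$ for some $C_1$.

*Step 2: convergence.* Put $\eta=k_1\Phi_1(S)$, $\zeta=z-\eta$ and
$$U=\tfrac12\|z\|^2+\tfrac p2\|\zeta\|^2,\qquad0<p\le1 .$$
For $S\ne0$, the Jacobian $\Phi_1'$ is symmetric with eigenvalues in $[\varphi',2\varphi']$, and $\varphi'\ge\mu$. Since $2\varphi\varphi'\ge1$, for large $t$ we can write
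$$\dot z=-\frac{2k_2\varphi'}{k_1}(\eta-\tilde d)\quad\text{with }\|\tilde d\|\le\theta\|\eta\|,\qquad\dot\zeta=\dot z-k_1\Phi_1'\,(\zeta+\Delta_a)-\frac{\dot k_1}{k_1}\eta .$$
With $C_2=2\delta_a+C_1/\mu$, this gives
$$\frac{\dot U}{\varphi'}\le-2(1-\theta)\frac{k_2}{k_1}\|\eta\|^2-pk_1\|\zeta\|^2+\Big(\frac{8k_2}{k_1}+pC_2\Big)\|\eta\|\|\zeta\| .$$

Choose $p$ so small that $pC_2\le\frac12\sqrt{2(1-\theta)p\varepsilon}$. Since $\sqrt{k_2}/k_1\to0$, the cross coefficient is at most $\sqrt{2(1-\theta)pk_2}$ for large $t$. The cross term is then absorbed by half of the negative terms. Using $\varphi'\ge k_1/(2\|\eta\|)$, we obtain
$$\dot U\le-\frac{(1-\theta)k_2\|\eta\|^2+\frac p2k_1^2\|\zeta\|^2}{2\|\eta\|}\le-c\sqrt U .$$
Proposition 1, applied to the continuous function $\sqrt U$, shows that $S$ is eventually zero. Then $\chi$ is eventually zero, a contradiction. ∎

**Remark 3.** Case (a) removes the premise on the integral gain made in [1], at the price of a nondecreasing $k_2$. Case (b) is that premise with a uniform margin, and it allows a non-monotone $k_2$ with no rate bound. If $\chi$ is replaced by $\mathbf 1_{\{S\ne0\}}$, as in [1], Steps 1 and 2 apply unchanged. They then show that the total time spent off the manifold is finite.

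Theorem 1 supplies the benchmark against which overestimation can be measured.

**Theorem 3.** *Let $n\ge2$ and $\mu>0$, and let $k_2>\delta_d$ be constant. Let $k_1$ obey (28) with $\delta_a<k_1(0)<k_c$. Fix $\tau>0$ and $r_0>0$. Let $K(\kappa_0,\kappa_1)$ be the supremum of $\lim_{t\to\infty}k_1(t)$ over all solutions with $\|(S(0),z(0))\|\le r_0$. Then*
$$K(\kappa_0,\kappa_1)\ge k_c\quad\text{for all }\kappa_0,\kappa_1>0,\qquad\lim_{(\kappa_0,\kappa_1)\to0}K(\kappa_0,\kappa_1)=k_c .$$

**Proof.** *Step 1: lower bound.* The inequality $k_c>\delta_a$ implies $\delta_d>0$. Let $k\in(k_1(0),k_c)$. Apply Proposition 3 with $\bar\kappa=\kappa_0+\kappa_1$, a small $s\le1$, and the gain
$$\min\{k,\ k_1(0)+(\kappa_0+\kappa_1s^2)t\}.$$
The resulting solution starts in the given ball and satisfies (28) until $k_1=k$. Continue it under (28) with zero disturbances. Thus $K\ge k$, and so $K\ge k_c$.

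*Step 2: a state bound independent of the rates.* Let $U_0=\frac12\|z\|^2+k_2\varphi^2-\epsilon S^Tz$ with $0<\epsilon<\mu(k_1(0)-\delta_a)$. We have $r\le\varphi/\mu$ and $\varphi'\ge\mu$. As long as $k_1\le k_c+1$, differentiation gives, almost everywhere,
$$\dot U_0\le-2k_2\big[\mu(k_1(0)-\delta_a)-\epsilon\big]\varphi^2-\epsilon\|z\|^2+\epsilon(k_c+1+\delta_a)\varphi\|z\|+\delta_d\Big(\|z\|+\frac{\epsilon\varphi}\mu\Big).$$
For small $\epsilon$, $U_0$ is comparable to $\varphi^2+\|z\|^2$, and the quadratic part on the right is negative definite. Hence $\dot U_0\le-cU_0+C$. While $k_1\le k_c+1$, the state therefore stays in a ball independent of the rates and of the solution.

*Step 3: upper bound.* Fix $\sigma\in(0,1)$, and suppose that $k_1$ reaches $k_c+\sigma$ at time $t_1$. Apply Theorem 1(i) from $t_1$ with $k=k_c+\sigma$. By Step 2, there are constants $C_\sigma$ and $T_\sigma$, independent of the rates and of the solution, such that $\|S\|\le C_\sigma$ after $t_1$ and $S=0$ after $t_1+T_\sigma$. The flag $\chi$ vanishes at most $2\tau$ later. Thus
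$$K\le k_c+\sigma+\kappa_1C_\sigma T_\sigma+\kappa_0(T_\sigma+2\tau).$$
Let the rates tend to zero, and then let $\sigma\to0$. ∎

### 3.3. Design procedure

*Step 1.* Choose the nominal inputs $M_a$ and $T_{xa}$, and form the sliding variables (4).

*Step 2.* If the bounds are known, choose $k_2>\delta_d$ and $k_1>k_c$ for the attitude, and use Corollary 1 for the airspeed. If they are unknown, take $\mu>0$ and use (28)–(29) in each subsystem.

*Step 3.* Apply (12) and (26). After a finite time, the tracking errors obey
$$\ddot e_\Theta=R_\Theta I^{-1}M_a-\ddot\Theta_d,\qquad\dot e_V=\frac{T_{xa}\cos\alpha\cos\beta-D}m-g_v-\dot V_d .$$
These are the disturbance-free dynamics on which the ADP stage of [1] is built. That stage is not analyzed here.

## 4. Numerical comparison

The gain inequalities in the proof of [1, Theorem 1] require $k_2>\delta_d$ and, for some $p_2>0$,
$$k_1>\delta_a+\frac1{p_2}\Big[1+\frac{(\delta_a+2\delta_dp_2)^2}{8(k_2-\delta_d)}\Big].$$
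Even with the best $p_2$, they require $k_1>k_s$, where
$$k_s=\delta_a+\frac{\delta_d\big(\delta_a+\sqrt{\delta_a^2+8(k_2-\delta_d)}\big)}{2(k_2-\delta_d)} .$$
Table 1 evaluates this expression and (14).

**Table 1.** Thresholds for $k_1$ when $\delta_d=1$.

| $k_2$ | $\delta_a$ | $k_s$, from [1] | $k_c$, exact for $n\ge2$ |
|---|---|---|---|
| 2 | 0 | 1.41 | 0.73 |
| 1.1 | 0 | 4.47 | 1.13 |
| 1.01 | 0 | 14.14 | 1.32 |
| 2 | 1 | 3.00 | 1.77 |
| 1.1 | 1 | 12.71 | 2.81 |
| 1.01 | 1 | 102.96 | 7.26 |

By (15) and Remark 1, the ratio $k_s/k_c$ tends to infinity as $k_2\downarrow\delta_d>0$. The second row also shows that, when $\delta_a=0$, the customary scalar tuning $k_1=1.5\sqrt{\delta_d}$, $k_2=1.1\delta_d$ of [4] is valid in every dimension and for every $\mu\ge0$.

## 5. Conclusion

For the MGST loop with constant scalar gains and a known input matrix, condition (13) is necessary and sufficient for robust finite-time convergence in every dimension $n\ge2$. The stability boundary is set by rotating motions, which a projection onto the sliding variable does not detect. With the linear growth term present, the laws (28)–(29) give permanent exact sliding under unknown bounds. Under the hypotheses of Theorem 3, slow adaptation of $k_1$ approaches the exact threshold. Exact conditions for uncertain input matrices or matrix gains, as considered in [11–13], are not obtained here.
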